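\documentclass[onecolumn, 11pt]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Shared Vocabularies in High-Resolution Quantization Games: A Sixth-Root Law for Reciprocal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quantization game of Mani, Varshney, and Pentland, each agent in a network quantizes both her own observations and the words of her peers. We ask whose statistics a shared vocabulary is fitted to, and when one survives in Nash equilibrium. We let the number of words tend to infinity, assuming quadratic loss, smooth positive source densities on the unit interval, a strongly connected network in which everyone also observes, and noise much smaller than a cell. We find the point density of every equilibrium with a shared vocabulary. If the network is reciprocal (its communication matrix is reversible), this density is the sixth root of an explicit quadratic form in the source densities, in place of the classical cube root. On every other network it is not a pointwise function of the sources. We also give sufficient and necessary conditions for such equilibria to exist. For rare communication and similar sources we obtain an asymptotically sharp threshold, at a mismatch of three times the square root of the communication frequency. Finally, sufficiently similar sources guarantee a shared equilibrium if and only if the network is reciprocal.
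\end{abstract}

\medskip
\emph{``\,`The question is,' said Humpty Dumpty, `which is to be master---that's all.'\,''} --- L.~Carroll \cite[Ch.~6]{Carroll}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{n} agent who lives alone has a simple rule for spending a large vocabulary. If her source has density $p$ and her loss is quadratic, she should spread her words with density proportional to $p^{1/3}$. This rule of Panter and Dite \cite{PanterD1951} and Bennett's distortion integral \cite{Bennett1948} are the foundation of high-resolution quantization theory \cite{GrayN1998}. A vocabulary used by a whole community has no single source and no designer. Each member would like fine distinctions where her own experience is concentrated, and she influences the others only by speaking.

Mani, Varshney, and Pentland \cite{ManiVP2021} modeled this tension as a network game. They proved existence of equilibria and centroid conditions under stability assumptions, and singled out \emph{shared vocabularies} as those for which error does not grow along a chain of retellings. They also reported, without a detailed derivation, that vocabularies overlap more when agents talk often and have similar sources. Their analysis does not determine where the words of a shared vocabulary lie, or when an equilibrium has one.

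Here we ask what replaces the cube-root rule when a vocabulary is shared but nobody designs it. One might expect the cube root of some average of the sources. We show that this is in general wrong, and that the correct answer also governs whether the vocabulary can be shared at all.

Large vocabularies have been studied for a sender and a receiver with common interests \cite{JagerMR2011,Dilme2018}, and Voronoi equilibria are known to survive a small bias between two players \cite{ForsterR2011}. These models have a single source. Quantizers also arise in recent work on cheap talk over networks \cite{MunifCVLB2026}, where the game splits into one scalar problem per sender. In networked $K$-means \cite{KarS2019} the agents hold different data, but they cooperate and approach a Lloyd minimum of the pooled data. We know of no earlier point density formula for the game of \cite{ManiVP2021}.

Our results concern the limit of many words, for a fixed network and fixed sources satisfying Assumptions~\ref{ass:net}--\ref{ass:noise}. We first find the point density $\lambda$ of every equilibrium with a shared vocabulary (Theorem~\ref{thm:density}). On a reciprocal network it is the sixth root of a quadratic form. For example, two agents who each listen to the other a fraction $s$ of the time have
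\begin{equation}
\label{eq:two}
\lambda \propto \left(p_1^2 + 2s\,p_1p_2 + p_2^2\right)^{1/6}.
\end{equation}
The squares appear because an agent who often observes a region both cares about it more and is heard speaking about it more.

Next we ask whether the resulting profile withstands all deviations, including those that move a word from one part of the interval to another. Theorem~\ref{thm:exist} gives a sufficient condition and a necessary one. Theorem~\ref{thm:sqrt} gives an asymptotically sharp threshold when communication is rare and the sources are similar. Last, Theorem~\ref{thm:recip} shows that reciprocity is exactly what makes similarity sufficient for sharing. On any other network, small differences between the sources can pump words steadily toward one end of the interval, until some agent prefers to leave the shared vocabulary.

Several ideas come from elsewhere. Theorem~\ref{thm:density} is an averaging argument of the kind used for rapidly switching Markov systems \cite{PavliotisS2008}. Inserted and deleted words behave like the misfit dislocations of Frank and van der Merwe \cite{FrankM1949}, whose theory also has a square-root threshold, and we bound their cost with a discrete form of the Modica--Mortola inequality \cite{ModicaM1977}. The pumping of words is analogous to the geometric phase of stochastic pumps \cite{SinitsynN2007}.

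\section{Problem Statement}
\label{sec:problem}

We use the model of \cite{ManiVP2021}. There are $N\ge2$ agents and a stochastic matrix $\mathbf{P}$. With probability $P_{ii}$, agent $i$ observes a signal from her physical source, which has density $p_i$ on $(0,1)$. With probability $P_{ij}$, she hears the word that agent $j$ assigned to his own input, plus independent additive noise. We call $\mathbf{p}=(p_1,\dots,p_N)^{\top}$ the \emph{environment}.

A strategy $q_i$ is a regular quantizer with at most $M$ words. Its cells $\mathcal{R}_i^k=(a_i^{k-1},a_i^k]$ partition the unit interval, and its words satisfy $a_i^{k-1}<y_i^k<a_i^k$. An input outside $(0,1)$ is assigned to the nearest cell. Every input of agent $i$ can be traced back to a physical observation $X$ of some agent, the \emph{originator}. Given the originator, the path is independent of $X$. The loss $\Delta_i$ is the mean squared difference between $X$ and the word that $i$ finally assigns. In a Nash equilibrium, no agent can lower her loss with any other strategy. A path may visit an agent several times, and a deviation acts at every visit.

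\begin{assumption}
\label{ass:net}
The matrix $\mathbf{P}$ is irreducible, and $P_{ii}>0$ for all $i$.
\end{assumption}
\begin{assumption}
\label{ass:src}
Each $p_i$ is positive and twice continuously differentiable on $[0,1]$.
\end{assumption}
\begin{assumption}
\label{ass:noise}
The noise is bounded in absolute value by $\eta_M=o(1/M)$. It may be zero.
\end{assumption}
These assumptions hold throughout. We do not use the log-concavity and stability assumptions of \cite{ManiVP2021}, which exclude the large deviations studied here.

Let $\mathbf{Q}$ be $\mathbf{P}$ with its diagonal set to zero, and put
\[
\mathbf{W}=(\mathbf{I}-\mathbf{Q})^{-1}\operatorname{diag}(P_{11},\dots,P_{NN}),\qquad \mathbf{m}=\mathbf{W}\mathbf{p}.
\]
Then $W_{ij}>0$ is the probability that an input of $i$ originated with $j$, and $m_i$ is the density of her true signal.

\begin{definition}
As in \cite{ManiVP2021}, with a margin for noise, a profile has a \emph{shared vocabulary} if every agent has $M$ words and $[y_j^k-\eta_M,y_j^k+\eta_M]\subset(a_i^{k-1},a_i^k)$ for all $i,j,k$. A Nash equilibrium with this property is a \emph{shared equilibrium}. An environment \emph{supports sharing} if a shared equilibrium exists for all large $M$. It \emph{precludes sharing} if, for all large $M$, none exists.
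\end{definition}

\begin{definition}
The network is \emph{reciprocal} if there are $\pi_i>0$ with $\pi_iP_{ij}=\pi_jP_{ji}$ for all $i,j$.
\end{definition}
Thus, if agent $i$ receives inputs at rate $\pi_i$, each pair exchanges words equally often in both directions. Every network of two agents is reciprocal.

Under a shared vocabulary, a signal keeps its index $k$ along its whole path, so
\[
\Delta_i=\sum_{j,k}W_{ij}\int_{\mathcal{R}_j^k}(x-y_i^k)^2p_j(x)\,dx.
\]
Let $\mu_j^k$ and $c_j^k$ be the mass and centroid of $\mathcal{R}_j^k$ under $p_j$, and let $\bar\mu_i^k=\sum_jW_{ij}\mu_j^k$. Small deviations preserve sharing. Differentiating $\Delta_i$, we see that a shared equilibrium satisfies
\begin{equation}
\label{eq:foc}
a_i^k=\frac{y_i^k+y_i^{k+1}}{2},\qquad
y_i^k=\sum_j\Theta_{ij}^kc_j^k,\quad\mbox{where }\Theta_{ij}^k=\frac{W_{ij}\mu_j^k}{\bar\mu_i^k}.
\end{equation}
We set $y_i^0=-y_i^1$ and $y_i^{M+1}=2-y_i^M$, so that the first equation also covers $a_i^0=0$ and $a_i^M=1$. Applying $\mathbf{I}-\mathbf{Q}$ to the vectors $(\bar\mu_i^k)_i$ and $(\bar\mu_i^ky_i^k)_i$ turns the second equation into
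\begin{equation}
\label{eq:local}
P_{ii}\mu_i^k(c_i^k-y_i^k)=\sum_{j\ne i}P_{ij}\bar\mu_j^k(y_i^k-y_j^k).
\end{equation}
These are the centroid conditions of \cite{ManiVP2021} for the true and observed signals, respectively.

\begin{definition}
A profile of $M$-word quantizers is \emph{stationary} if it satisfies \eqref{eq:foc} and $a_i^{k-1}<y_j^k<a_i^k$ for all $i,j,k$.
\end{definition}
Every shared equilibrium is stationary. In the noiseless case, so is every fixed point of the distributed Lloyd--Max algorithm of \cite{ManiVP2021} that has a shared vocabulary.

\section{Main Results}
\label{sec:results}

The first step is to show that stationary profiles are regular on the scale of a cell. Write $h_i^k=y_i^{k+1}-y_i^k$ for $0\le k\le M$, and let $\ell_i^k=(h_i^{k-1}+h_i^k)/2$ be the length of $\mathcal{R}_i^k$.

\begin{lemma}
\label{lem:apriori}
There is a constant $C$ such that, for $M\ge C$, every stationary profile satisfies
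\[
\frac{1}{CM}\le h_i^k\le\frac{C}{M},\qquad
|y_i^k-y_j^k|+|c_i^k-y_i^k|+|h_i^k-h_i^{k-1}|\le\frac{C}{M^2}.
\]
The constant depends only on $\mathbf{P}$, a positive lower bound for the $p_i$, and a bound on their $C^2$ norms.
\end{lemma}
\begin{IEEEproof}
We first bound the cells from above. Let $\Lambda$ bound $|(\log p_i)'|$ for all $i$. Put $u^k=\max_iy_i^k$ for $1\le k\le M$, put $u^0=-u^1$, and let $v^k=u^{k+1}-u^k$. Then $\sum_{k=0}^{M-1}v^k\le2$. For $1\le k\le M-1$, every $\mathcal{R}_i^k$ lies between $u^{k-1}$ and $u^{k+1}$, so $\ell_i^k\le v^{k-1}+v^k$.

For such $k$, choose $i$ with $y_i^k=u^k$. By \eqref{eq:local}, $c_i^k\ge y_i^k$. Comparing the moments of the two sides of the cell about $y_i^k$ gives $(h_i^k)^2\ge e^{-\Lambda\ell_i^k}(h_i^{k-1})^2$. Since $v^k\ge h_i^k$ and $v^{k-1}\le h_i^{k-1}$, we get $v^k\ge e^{-\Lambda(v^{k-1}+v^k)/2}v^{k-1}$. Hence
\begin{equation}
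\label{eq:mono}
v^l\ge e^{-2\Lambda}v^k\qquad(0\le k\le l\le M-1).
\end{equation}
Summing over $l$ gives $v^k\le2e^{2\Lambda}/(M-k)$, so $\ell_i^k=O(1/M)$ for $k\le(M+1)/2$. The reflection $x\mapsto1-x$ handles the other cells.

Next we compare agents. Taylor expansion gives
\begin{equation}
\label{eq:centroid}
c_i^k=\frac{y_i^{k-1}+2y_i^k+y_i^{k+1}}{4}+\frac{(\ell_i^k)^2}{12}(\log p_i)'(y_i^k)+O(M^{-3}).
\end{equation}
Since $\mathcal{R}_i^k\subset(y_j^{k-1},y_j^{k+1})$, we have $\ell_i^k\le2\ell_j^k$ for all $i,j$. So all entries of the stochastic matrix $\Theta^k$ exceed a constant $c_0>0$, and $\Theta^k$ multiplies the spread of a vector by at most $1-c_0$. Let $\Omega=\max_{i,j,k}|y_i^k-y_j^k|$; including $k=0$ and $k=M+1$ does not change it. By \eqref{eq:foc} and \eqref{eq:centroid},
\begin{equation}
\label{eq:spread}
\Omega\le(1-c_0)\left(\Omega+O(M^{-2})\right).
\end{equation}
Thus $\Omega=O(M^{-2})$. Now \eqref{eq:local} gives $c_i^k-y_i^k=O(M^{-2})$, and \eqref{eq:centroid} gives $h_i^k-h_i^{k-1}=O(M^{-2})$.

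Finally, $h_i^k=v^k+O(M^{-2})$. So \eqref{eq:mono} and its reflection give $h_i^l\ge e^{-2\Lambda}h_i^k-O(M^{-2})$ for all $1\le k,l\le M-1$. These gaps sum to $1-O(1/M)$, so each is at least $1/(CM)$. The two end gaps differ from their neighbors by $O(M^{-2})$.
\end{IEEEproof}

We can now say whose statistics the vocabulary follows. For a vector $\mathbf{p}\in(0,\infty)^N$ and $\mathbf{m}=\mathbf{W}\mathbf{p}$, consider the continuous-time Markov chain on the agents with rates
\[
w_{ij}(\mathbf{p})=\frac{P_{ij}m_j}{P_{ii}p_i}\qquad(j\ne i).
\]
It is irreducible, so its stationary distribution $\boldsymbol{\theta}(\mathbf{p})$ is unique, positive, and analytic in $\mathbf{p}$. It is unchanged when $\mathbf{p}$ is multiplied by a scalar. Given an environment, let $\lambda$ be the probability density on $[0,1]$ that solves
\begin{equation}
\label{eq:lambda}
3(\log\lambda)'(x)=\sum_i\theta_i(\mathbf{p}(x))\,(\log p_i)'(x).
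\end{equation}

\begin{theorem}
\label{thm:density}
Stationary profiles exist for all large $M$. Every stationary profile, and hence every shared equilibrium, satisfies
\[
y_i^{k+1}-y_i^k=\frac{1+O(1/M)}{M\lambda(y_i^k)},\qquad
\Delta_i=\frac{1+O(1/M)}{12M^2}\int_0^1\frac{m_i(x)}{\lambda(x)^2}\,dx,
\]
uniformly over profiles, agents $i$, and $1\le k<M$.
\end{theorem}
\begin{IEEEproof}
Put $x_k=y_1^k$ and $\theta_i^k=\theta_i(\mathbf{p}(x_k))$. By Lemma~\ref{lem:apriori}, $\mu_j^k$ and $\bar\mu_j^k$ equal $p_j(x_k)\ell_1^k$ and $m_j(x_k)\ell_1^k$ up to factors $1+O(1/M)$. Substituting \eqref{eq:centroid} into \eqref{eq:local} gives
\[
\frac{h_i^k-h_i^{k-1}}{4}+\frac{(\ell_1^k)^2}{12}(\log p_i)'(x_k)
=\sum_{j\ne i}w_{ij}(\mathbf{p}(x_k))(y_i^k-y_j^k)+O(M^{-3}).
\]
Multiply by $\theta_i^k$ and sum over $i$. The sum on the right vanishes because $\boldsymbol{\theta}$ is a stationary distribution for these rates.

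Let $H^k=\sum_i\theta_i^kh_i^k$. The differences $\theta_i^k-\theta_i^{k-1}$ are $O(1/M)$ and sum to zero, while the $h_i^{k-1}$ agree to within $O(M^{-2})$. Therefore $\sum_i(\theta_i^k-\theta_i^{k-1})h_i^{k-1}=O(M^{-3})$, and for $2\le k\le M$,
\[
H^k-H^{k-1}=-(H^{k-1})^2(\log\lambda)'(x_k)+O(M^{-3}).
\]
We also have $x_k-x_{k-1}=H^{k-1}+O(M^{-2})$ and $H^{k-1}\ge1/(CM)$. Hence $\log(H^k\lambda(x_k))$ changes by $O(M^{-2})$ per step, and by $O(1/M)$ in total. The Riemann sum $\sum_kH^k\lambda(x_k)$ equals $1+O(1/M)$, which proves the first formula. By Lemma~\ref{lem:apriori} and Assumption~\ref{ass:noise}, the profile has a shared vocabulary for large $M$. Index $k$ contributes $(1+O(1/M))m_i(x_k)(H^k)^3/12$ to $\Delta_i$, which proves the second formula.

For existence we use the homotopy invariance of the Brouwer degree \cite[Ch.~1]{Deimling1985}. Let $\mathcal{O}\subset\mathbb{R}^{NM}$ be the bounded open set of word arrays that, with midpoint boundaries, satisfy $a_i^{k-1}<y_j^k<a_i^k$ for all $i,j,k$. For the sources $1-\tau+\tau p_i$, $0\le\tau\le1$, define $F_\tau(y)_i^k=y_i^k-\sum_j\Theta_{ij}^kc_j^k$ on $\mathcal{O}$. Lemma~\ref{lem:apriori} holds uniformly in $\tau$. So for large $M$ all zeros lie in one compact subset of $\mathcal{O}$, and the degree does not depend on $\tau$.

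At $\tau=0$, the error term in \eqref{eq:spread} is absent. All agents then have the same words, and the only zero is $y_i^k=(k-\frac12)/M$. There $\Theta^k=\mathbf{W}$ and $c_j^k$ does not depend on $j$, so the variation of $\Theta^k$ does not contribute to the Jacobian. The Jacobian is $\mathbf{I}-\mathbf{W}\otimes\mathbf{T}$, where $\mathbf{T}$ is tridiagonal with interior rows $(\frac14,\frac12,\frac14)$ and end rows $(\frac14,\frac14)$. The spectral radius of $\mathbf{T}$ is less than one and $\mathbf{W}$ is stochastic, so the Jacobian is invertible. The degree is $\pm1$, and $F_1$ has a zero.
\end{IEEEproof}

On a reciprocal network, \eqref{eq:lambda} can be integrated.

\begin{corollary}[Sixth-root law]
\label{cor:sixth}
If the network is reciprocal, the matrix $S_{ij}=\pi_iP_{ii}W_{ij}$ is symmetric and positive definite, and
\[
\lambda(x)\propto\Big(\sum_{i,j}S_{ij}\,p_i(x)p_j(x)\Big)^{1/6}.
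\]
\end{corollary}
\begin{IEEEproof}
Let $\boldsymbol{\Pi}=\operatorname{diag}(\pi_i)$ and $\mathbf{E}=\operatorname{diag}(\pi_iP_{ii})$. The matrix $\boldsymbol{\Pi}(\mathbf{I}-\mathbf{Q})$ is symmetric and strictly diagonally dominant with positive diagonal, and $\mathbf{S}=\mathbf{E}[\boldsymbol{\Pi}(\mathbf{I}-\mathbf{Q})]^{-1}\mathbf{E}$. This proves the first claim. Next, $\pi_iP_{ii}p_im_i\,w_{ij}=\pi_iP_{ij}m_im_j$ is symmetric in $i$ and $j$. By detailed balance, $\theta_i=p_i(\mathbf{S}\mathbf{p})_i/\mathbf{p}^{\top}\mathbf{S}\mathbf{p}$. The right side of \eqref{eq:lambda} is therefore $\frac12(\log\mathbf{p}^{\top}\mathbf{S}\mathbf{p})'$.
\end{IEEEproof}

\subsection{When a Shared Vocabulary Is an Equilibrium}

A stationary profile may fail to be an equilibrium, because an agent can delete a word in one place and insert one in another. We first bound the value of these operations on a lattice. For $t>0$, put
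\[
K(t)=\frac{\sqrt t}{1+5\sqrt t},\qquad
g_-(t)=\frac16-\frac{K(t)}{4},\qquad
g_+(t)=\frac16+\max\left\{\frac{K(t)}{4},\frac t2\right\}.
\]
For a nonempty finite set $Z\subset[\frac12,n+\frac12]$, define
\[
A=\int_{1/2}^{n+1/2}\dist(x,Z)^2dx,\qquad B=\sum_{k=1}^n\dist(k,Z)^2,\qquad r=|Z|-n.
\]
Here $A$ represents physical loss and $B$ represents social loss. We write $\|x\|$ for the distance from $x$ to the nearest integer.

\begin{lemma}
\label{lem:lattice}
The quantity $A+tB-n/12$ is at least $-g_-(t)\,r$ if $r\ge0$, and at least $g_+(t)\,|r|$ if $r\le0$.
\end{lemma}
\begin{IEEEproof}
Reflect $Z$ repeatedly in the endpoints, counting a point at an endpoint twice. The result has period $2n$, with $2|Z|$ gaps per period. A gap of length $d$ contributes $d^3/12$ to $2A$. Since $d^3-3d+2=(d-1)^2(d+2)$,
\begin{equation}
\label{eq:elastic}
2\left(A-\frac{n}{12}+\frac r6\right)=\sum_{\mathrm{gaps}}\frac{(d-1)^2(d+2)}{12}\ge0.
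\end{equation}
Assign each of $1,\dots,n$ to a nearest point of $Z$. A point that serves $l\ge1$ integers contributes at least $l(l^2-1)/12\ge(l-1)/2$ to $B$, so $B\ge-r/2$. It remains to show that $A+tB-n/12+r/6\ge K|r|/4$, where $K=K(t)$.

Consider a gap $[z,z']$ with length $d$ and midpoint $b$. Put $v=|d-1|$ and $\sigma=\max\{d/2-\|b\|,0\}$. If $\sigma>0$, the interior of the gap contains an integer at distance $\sigma$ from the reflected set. Hence $2B\ge\sum_{\mathrm{gaps}}\sigma^2$. We claim that
\begin{equation}
\label{eq:calib}
\frac{v^2(d+2)}{12}+t\sigma^2\ge K\left|\int_{z+1}^{z'}\|x\|\,dx\right|.
\end{equation}
If $v\ge3K$, the left side is at least $v^2/6\ge Kv/2$, which suffices because $\|x\|\le\frac12$. Suppose $v<3K$. The range of integration has length $v$ and midpoint $b+\frac12$, so on it $\|x\|\le\frac12-\|b\|+\frac v2\le\sigma+v$. Also $(d+2)/12\ge(1-K)/4$. Thus \eqref{eq:calib} follows from
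\[
\frac{1-5K}{4}v^2+t\sigma^2\ge\sqrt{t(1-5K)}\,v\sigma\ge Kv\sigma.
\]
The integral of $\|x\|$ over any unit interval is $\frac14$. So the signed integrals in \eqref{eq:calib} sum over one period to $(2n-2|Z|)/4=-r/2$. Summing \eqref{eq:calib} and using \eqref{eq:elastic} completes the proof.
\end{IEEEproof}

For agent $i$, the weight of other agents' observations relative to her own is
\[
t_i(x)=\frac{\sum_{j\ne i}W_{ij}p_j(x)}{W_{ii}p_i(x)}.
\]
Maxima and minima below are taken over $x\in[0,1]$.

\begin{theorem}
\label{thm:exist}
(a) The environment supports sharing if, for every $i$,
\begin{equation}
\label{eq:suff}
\max\frac{p_i\,g_-(t_i)}{\lambda^3}<\min\frac{p_i\,g_+(t_i)}{\lambda^3}.
\end{equation}
In that case every stationary profile is a shared equilibrium for large $M$. In particular, \eqref{eq:suff} holds if
\begin{equation}
\label{eq:simple}
\max\frac{W_{ii}p_i}{\lambda^3}\le\min\frac{3m_i-2W_{ii}p_i}{\lambda^3}.
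\end{equation}
(b) The environment precludes sharing if, for some $i$,
\begin{equation}
\label{eq:nec}
\max\frac{P_{ii}p_i}{\lambda^3}>\frac{27}{2}\min\frac{m_i}{\lambda^3}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
(a) Condition \eqref{eq:simple} implies \eqref{eq:suff} because $6g_-(t)<1$ and $6g_+(t)\ge1+3t$. Assume \eqref{eq:suff}. Fix a stationary profile and an agent $i$, with codebook $Y$. Put $\alpha=W_{ii}p_i$ and
\[
\nu=\alpha(x)\,dx+\sum_{j\ne i}\sum_kW_{ij}\mu_j^k\,\delta_{c_j^k},\qquad
D(Z)=\int\dist(x,Z)^2d\nu(x),
\]
where $\delta_c$ is a unit mass at $c$.

Suppose $i$ deviates to a quantizer with codebook $Z$. If she is the originator, her squared error is at least $\dist(X,Z)^2$, whatever the path. If the originator is $j\ne i$, her final word depends on $X$ only through $q_j(X)$. Given $X\in\mathcal{R}_j^k$, her mean squared error is then at least the conditional variance of $X$ plus $\dist(c_j^k,Z)^2$. So her loss is at least $D(Z)$ plus a constant that does not depend on her strategy. For large $M$, her stationary strategy attains this bound with $Z=Y$, because $c_j^k\in\mathcal{R}_i^k$ by Lemma~\ref{lem:apriori}. It therefore suffices to find $\gamma>0$ such that $Y$ minimizes
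\[
J(Z)=D(Z)+\gamma M^{-3}|Z|
\]
over all nonempty finite sets $Z\subset[0,1]$.

By \eqref{eq:suff}, we can choose $\gamma>0$ so that $g=\gamma\lambda^3/\alpha$ lies strictly between $g_-(t_i)$ and $g_+(t_i)$ on $[0,1]$. By compactness, there is $0<c_1<\min t_i$ with $g_-(t_i-c_1)+c_1\le g\le g_+(t_i-c_1)-c_1$. Lemma~\ref{lem:lattice}, applied with $t=t_i(x)-c_1$, gives
\begin{equation}
\label{eq:coercive}
A+t_i(x)B-\frac{n}{12}+g(x)\,r\ge c_1(|r|+B)
\end{equation}
for every $x$, every $n$, and every set as in that lemma.

Let $Z$ minimize $J$. A minimizer exists by compactness, since the price term bounds $|Z|$. Below, $C$ denotes constants independent of $M$ and of the parameters $n$ and $\zeta$ that we introduce. Adding a point at distance $d$ from $Z$ lowers $D$ by at least $d^3/C$. So every point of $[0,1]$ is within $C/M$ of $Z$.

\emph{Step 1: comparison on a block.} A block $I$ is a union of $n$ consecutive cells of agent $i$, with $0$ counted in the first cell. Suppose $Z$ meets $I$ and each nonempty component of $[0,1]\setminus I$. Put
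\[
J_I(Z)=\int_I\dist(x,Z\cap I)^2d\nu+\gamma M^{-3}|Z\cap I|.
\]
Map $I$ affinely onto the interval from $\frac12$ to $n+\frac12$, and compute $A,B,r$ for the image of $Z\cap I$. For bounded $n$, Lemma~\ref{lem:apriori} and Theorem~\ref{thm:density} show that the words and atoms map to within $o(1)$ of the integers. They also show that the atoms of each cell have total mass $(1+o(1))t_i\alpha/(M\lambda)$. Evaluating $\alpha,\lambda,t_i,g$ at any one point of $I$, we obtain
\begin{equation}
\label{eq:rescale}
M^3\left[J_I(Z)-J_I(Y)\right]=\frac{\alpha}{\lambda^3}\left(A+t_iB-\frac{n}{12}+g\,r\right)+o(1),
\end{equation}
uniformly in $I$ and $Z$.

For an endpoint $a\notin\{0,1\}$ of $I$, let $\Gamma(a)$ be the increase in $D(Z)$ when each $x$ must use a point of $Z$ on its own side of $a$. Put $\Gamma(0)=\Gamma(1)=0$. If $z\le a<z'$ are the adjacent points of $Z$, only the points $x$ between $a$ and $(z+z')/2$ are affected, each by at most $(z'-z)^2$. Hence $\Gamma(a)\le CM^{-3}$.

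Replacing $Z\cap I$ by $Y\cap I$ cannot lower $J$. So $J_I(Z)-J_I(Y)\le\Gamma(a)+\Gamma(a')$, where $a$ and $a'$ are the endpoints of $I$. With \eqref{eq:coercive} and \eqref{eq:rescale}, this gives
\begin{equation}
\label{eq:block}
|r|+B\le CM^3\left[\Gamma(a)+\Gamma(a')\right]+o(1).
\end{equation}

\emph{Step 2: the minimizer is close to $Y$.} Fix a small $\zeta>0$. Call a cell \emph{good} if it contains exactly one point of $Z$, and that point is within $\zeta/M$ of its word. At a boundary $a$ between two good cells, $(z+z')/2$ is within $\zeta/M$ of $a$, and no atom is that close to $a$. So $\Gamma(a)\le C\zeta M^{-3}$ there.

Divide the cells into blocks of between $n$ and $2n$ cells, with $n$ large enough that every block meets $Z$. For large $M$, \eqref{eq:block} gives $|r|+B\le C$ on each block. So at most $C/\zeta^2$ cells of the block lack a point within $\zeta/M$ of their word. This count includes the empty cells. The number of cells with two or more points is at most $r$ plus the number of empty cells. Thus each block has at most $C/\zeta^2$ cells that are not good.

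Choose $n$ large in terms of $\zeta$. Then each block contains two adjacent good cells. Divide $[0,1]$ anew, cutting between one such pair in each block. The new blocks have at most $4n$ cells and each contains a good cell, so \eqref{eq:block} gives $|r|+B\le C\zeta+o(1)$ on each. For small $\zeta$ this forces $r=0$. Hence $Z=\{z^1<\dots<z^M\}$ with
\begin{equation}
\label{eq:box}
|z^k-y_i^k|\le C\sqrt\zeta/M\qquad(1\le k\le M).
\end{equation}

\emph{Step 3: convexity near $Y$.} For small $\zeta$ and large $M$, each atom $c_j^k$ is nearest to $z^k$ throughout the box \eqref{eq:box}. For $1\le k<M$, put $b^k=(z^k+z^{k+1})/2$ and $e^k=(z^{k+1}-z^k)\alpha(b^k)/2$. Also put $b^0=0$, $b^M=1$, and $e^0=e^M=0$. The Hessian of $D$ on the box is tridiagonal, with off-diagonal entries $-e^k$ and diagonal entries
\[
2\int_{b^{k-1}}^{b^k}\alpha\,dx-e^{k-1}-e^k+2\sum_{j\ne i}W_{ij}\mu_j^k.
\]
The integral is at least $e^{k-1}+e^k-O(M^{-2})$, and the last sum is at least $1/(CM)$. So the Hessian is strictly diagonally dominant, and $D$ is strictly convex on the box. By \eqref{eq:foc}, $Y$ is a critical point of $D$. Therefore $Z=Y$.

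(b) Let $x_+$ and $x_-$ attain the maximum and the minimum in \eqref{eq:nec}. In any stationary profile, let agent $i$ make the following two changes, on distinct cells.

Near $x_+$, with $h=h_i^k$, she splits off the cell $(y_i^k+h/6,\,y_i^k+h/2]$ and gives it the word $y_i^k+h/3$. For large $M$, the other agents read this word as their $k$th word, and she reads their $k$th words as $y_i^k$. So only signals that are never transmitted change their final word. Her gain is
\[
P_{ii}\int_{h/6}^{h/2}\left[u^2-(u-h/3)^2\right]p_i(y_i^k+u)\,du
=\frac{(1+o(1))\,P_{ii}p_i(x_+)}{27M^3\lambda(x_+)^3}.
\]
Near $x_-$, she merges cells $l$ and $l+1$ and gives the union the word $a_i^l$. The other agents read this as word $l$ or word $l+1$, and both return to the merged cell. By \eqref{eq:foc}, her cost is
\[
(\bar\mu_i^l+\bar\mu_i^{l+1})\frac{(h_i^l)^2}{4}=\frac{(1+o(1))\,m_i(x_-)}{2M^3\lambda(x_-)^3}.
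\]
She still has $M$ words, and by \eqref{eq:nec} the gain exceeds the cost.
\end{IEEEproof}

On a reciprocal network with strong enough ties, no similarity of the sources is needed.

\begin{corollary}
\label{cor:all}
If the network is reciprocal and $9W_{ij}W_{ji}\ge W_{ii}W_{jj}$ for all $i\ne j$, then every environment supports sharing. For two agents, the condition is $P_{12}P_{21}\ge1/9$.
\end{corollary}
\begin{IEEEproof}
Here $\lambda^3$ is proportional to $F=(\mathbf{p}^{\top}\mathbf{S}\mathbf{p})^{1/2}$. Positive definiteness and the hypothesis give $S_{ij}\le\sqrt{S_{ii}S_{jj}}\le3S_{ij}$. Hence
\[
S_{ii}p_i\le\sqrt{S_{ii}}\,F\le\sum_j\sqrt{S_{ii}S_{jj}}\,p_j\le S_{ii}p_i+3\sum_{j\ne i}S_{ij}p_j.
\]
Dividing by $\pi_iP_{ii}F$ gives \eqref{eq:simple}. For two agents, $W_{12}W_{21}/(W_{11}W_{22})=P_{12}P_{21}$.
\end{IEEEproof}

\subsection{Rare Communication: A Square-Root Threshold}

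Define the \emph{mismatch} of agent $i$ as
\[
V_i=\max\log(p_i/\lambda^3)-\min\log(p_i/\lambda^3).
\]
It vanishes exactly when the shared point density is the one she would choose alone. The next result says how much mismatch she tolerates.

\begin{theorem}
\label{thm:sqrt}
For every $0<\epsilon<1$ there is $\delta>0$, independent of the network, with the following property. Suppose $1-P_{ii}\le\delta$ and $p_i\le(1+\delta)p_j$ for all $i,j$. The environment supports sharing if $V_i\le(3-\epsilon)\sqrt{1-P_{ii}}$ for every $i$. It precludes sharing if $V_i\ge(3+\epsilon)\sqrt{1-P_{ii}}$ for some $i$.
\end{theorem}
\begin{IEEEproof}
Fix $i$ and put $s=1-P_{ii}$. We have $1-W_{ii}\ge\sum_{j\ne i}P_{ij}P_{jj}\ge s(1-\delta)$, so $t_i\ge t_0:=s(1-\delta)/(1+\delta)$. Since $g_-$ decreases and $g_+$ increases, \eqref{eq:suff} holds if $V_i<\log(g_+(t_0)/g_-(t_0))$. This logarithm is at least $3K(t_0)$, which exceeds $(3-\epsilon)\sqrt s$ for small $\delta$. This proves the first claim.

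For the second claim, consider the function equal to $e^{2u}/2$ for $u\le0$ and to $1-e^{-2u}/2$ for $u\ge0$. For it, the integral below equals $\frac14$. By truncating and smoothing, choose a smooth nondecreasing $\varphi$, equal to $0$ near $-\infty$ and to $1$ near $+\infty$, with
\begin{equation}
\label{eq:kink}
\int_{\mathbb{R}}\left(\frac{\varphi'(u)^2}{4}+\|\varphi(u)\|^2\right)du<\frac14+\frac{\epsilon}{24}.
\end{equation}
Implied constants below depend only on $\varphi$. The set $Z^\pm=\{k\mp\varphi(k\sqrt s):k\in\mathbb{Z}\}$ agrees with $\mathbb{Z}$ outside a window of length $O(s^{-1/2})$. In the window it has $r=\pm1$ and gaps $d=1+O(\sqrt s)$. Moreover $\dist(k,Z^\pm)\le\|\varphi(k\sqrt s)\|+O(\sqrt s)$. Put
\[
\mathcal{E}^\pm=\sum_{\mathrm{gaps}}\frac{(d-1)^2(d+2)}{12},\qquad B^\pm=\sum_k\dist(k,Z^\pm)^2.
\]
By Riemann sums, the upper limit of $(\mathcal{E}^\pm+sB^\pm)/\sqrt s$ as $s\to0$ is at most the left side of \eqref{eq:kink}.

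Let $x_+$ maximize and $x_-$ minimize $p_i/\lambda^3$. In a stationary profile, take two disjoint blocks of cells of agent $i$ that shrink to these points as $M\to\infty$. Let each be long enough to hold the window and two further cells on each side. Identify the words of each block with consecutive integers, interpolating linearly. Let $i$ replace them by $Z^+$ and $Z^-$ respectively, with midpoint boundaries. She still has $M$ words.

Signals whose first index lies outside the blocks are unaffected, and the other signals never leave their block. We bound the change in her loss due to the block at $x_\pm$, in units of $p_i(x_\pm)/(M\lambda(x_\pm))^3$ and in the limit $M\to\infty$.
\begin{itemize}
\item Signals that are never transmitted contribute $(1-s)(\mathcal{E}^\pm\mp\frac16)$, by \eqref{eq:elastic}.
\item Signals transmitted once contribute at most $s(1+\delta)B^\pm$. Indeed, the sender's noisy word and his centroid are both within $o(1/M)$ of $y_i^k$.
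\item Paths with $l\ge2$ transmissions have probability at most $s\delta^{l-1}$. Each quantization moves the signal by at most two cell lengths. These paths contribute at most $O(s^{-1/2})\sum_{l\ge2}s\delta^{l-1}(l+1)^2=O(\delta\sqrt s)$.
\end{itemize}
Since $s\le\delta$, for small $\delta$ the total is at most $\mp\frac16+\kappa$, where $\kappa=(\frac14+\frac{\epsilon}{24})\sqrt s$. The units at $x_+$ and $x_-$ have ratio $e^{V_i}$. So the deviation is profitable for large $M$ whenever
\[
V_i>\log\frac{1+6\kappa}{1-6\kappa}=\left(3+\frac\epsilon2\right)\sqrt s+O(s^{3/2}).
\]
For small $\delta$, this follows from $V_i\ge(3+\epsilon)\sqrt s$.
\end{IEEEproof}

\subsection{Characterizing Reciprocal Networks}

Call an environment \emph{$\delta$-similar} if $p_i\le(1+\delta)p_j$ on $[0,1]$ for all $i,j$. It is tempting to think that similar sources have small mismatch. However, \eqref{eq:lambda} gives $3\log\lambda$ as the integral of the one-form
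\[
\omega=\sum_i\theta_i(\mathbf{p})\,d\log p_i
\]
along the curve $x\mapsto\mathbf{p}(x)$. If $\omega$ is not closed, small loops of this curve have a cumulative effect.

\begin{lemma}
\label{lem:closed}
If $d\omega=0$ on a nonempty open subset of $(0,\infty)^N$, then the network is reciprocal.
\end{lemma}
\begin{IEEEproof}
By analyticity, $d\omega=0$ on all of $(0,\infty)^N$. We will use this at one point only. Put $\phi_i=\theta_i/(P_{ii}p_i)$, and recall that $P_{ii}p_i=(\mathbf{m}-\mathbf{Q}\mathbf{m})_i$. The balance equations for $\boldsymbol{\theta}$ become
\begin{equation}
\label{eq:balance}
m_j(\mathbf{Q}^{\top}\boldsymbol{\phi})_j=\phi_j(\mathbf{Q}\mathbf{m})_j.
\end{equation}
Hence $\theta_j=\phi_j(\mathbf{m}-\mathbf{Q}\mathbf{m})_j=m_j(\boldsymbol{\phi}-\mathbf{Q}^{\top}\boldsymbol{\phi})_j$, and
\begin{equation}
\label{eq:omega}
\omega=\sum_i\phi_i\,d(\mathbf{m}-\mathbf{Q}\mathbf{m})_i=\sum_j\theta_j\,d\log m_j.
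\end{equation}

Let $\rho\in(0,1)$ be the Perron eigenvalue of $\mathbf{Q}$, with positive right and left eigenvectors $\mathbf{m}^*$ and $\boldsymbol{\phi}^*$. The vector $\mathbf{m}^*$ corresponds to the positive vector $p_i^*=(1-\rho)m_i^*/P_{ii}$. The pair $(\mathbf{m}^*,\boldsymbol{\phi}^*)$ satisfies \eqref{eq:balance}. So, after scaling $\boldsymbol{\phi}^*$, the stationary distribution at $\mathbf{p}^*$ is $\theta_i^*=(1-\rho)\phi_i^*m_i^*$.

The matrix $U_{ij}=Q_{ij}m_j^*/(\rho m_i^*)$ is stochastic and irreducible, with stationary distribution $\boldsymbol{\theta}^*$. Put $L=I-U$, and let $\dagger$ denote the adjoint for the inner product $\langle u,u'\rangle=\sum_i\theta_i^*u_iu_i'$. Both $L$ and $L^\dagger$ annihilate constants and preserve the space $\mathcal{H}$ orthogonal to constants. For nonzero $u\in\mathcal{H}$,
\[
\langle u,Lu\rangle=\frac12\sum_{i,j}\theta_i^*U_{ij}(u_i-u_j)^2>0.
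\]
So $L$ has an inverse $G$ on $\mathcal{H}$, and the self-adjoint part of $G$ is positive definite.

At $\mathbf{p}^*$, let a variation $u$ of $\log\mathbf{m}$ produce the variation $v$ of $\log\boldsymbol{\phi}$. Dividing \eqref{eq:balance} by $\phi_jm_j$ and differentiating gives $L^\dagger v=Lu$. Differentiating $\theta_j=\phi_jm_j(1-(\mathbf{Q}\mathbf{m})_j/m_j)$ shows that $\log\boldsymbol{\theta}$ varies by $u+v+\kappa Lu$, where $\kappa=\rho/(1-\rho)$. By \eqref{eq:omega}, closedness says that $\langle u+v+\kappa Lu,u'\rangle$ is symmetric in $u$ and $u'$.

For $u\in\mathcal{H}$, $v$ equals $G^\dagger Lu$ plus a constant. Thus $G^\dagger L+\kappa L$ is self-adjoint on $\mathcal{H}$. Multiplying by $G^\dagger$ on the left and $G$ on the right, and taking adjoints, we find that $G^2+\kappa G$ is self-adjoint. Write $G=G_s+G_a$, with $G_s$ self-adjoint and $G_a$ skew-adjoint. Then
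\[
G_sG_a+G_aG_s+\kappa G_a=0.
\]
In an orthonormal eigenbasis of $G_s$, with eigenvalues $\sigma_k>0$, this reads $(\sigma_k+\sigma_l+\kappa)(G_a)_{kl}=0$. Hence $G_a=0$ and $L=L^\dagger$. This means that $\phi_i^*Q_{ij}m_j^*$ is symmetric in $i$ and $j$, so the network is reciprocal with $\pi_i=\phi_i^*/m_i^*$.
\end{IEEEproof}

\begin{theorem}
\label{thm:recip}
The following properties of a network are equivalent.
\begin{enumerate}
\item[(i)] The network is reciprocal.
\item[(ii)] There is a function $\Phi$ such that $\lambda(x)\propto\Phi(\mathbf{p}(x))$ for every environment.
\item[(iii)] For some $\delta>0$, every $\delta$-similar environment supports sharing.
\end{enumerate}
If they fail, then for every $\delta>0$ some $\delta$-similar environment of log-concave densities precludes sharing.
\end{theorem}
\begin{IEEEproof}
Assume (i). Corollary~\ref{cor:sixth} gives (ii). Scale $\mathbf{S}$ so that its entries sum to one. Then $F=(\mathbf{p}^{\top}\mathbf{S}\mathbf{p})^{1/2}$ and each $m_i$ lie between $\min_jp_j$ and $\max_jp_j$. In a $\delta$-similar environment,
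\[
\frac{W_{ii}p_i}{F}\le(1+\delta)W_{ii},\qquad
\frac{3m_i-2W_{ii}p_i}{F}\ge\frac{m_i}{F}\ge\frac{1}{1+\delta}.
\]
Since $W_{ii}<1$, condition \eqref{eq:simple} holds for small $\delta$. This gives (iii).

Now suppose (i) fails, and fix $\delta>0$. Let $\mathcal{U}$ be the open convex cone of positive vectors with $p_i<(1+\delta)p_j$ for all $i,j$. By Lemma~\ref{lem:closed} and Stokes' theorem, $\mathcal{U}$ contains a smooth loop with $\oint\omega=\chi>0$. Choose an integer $n$ with $P_{11}e^{n\chi/2}>27(1+\delta)/2$. Let $\boldsymbol{\xi}:[0,1]\to\mathcal{U}$ be a smooth curve that runs $n$ times around the loop on $[0,\frac13]$ and equals $(1,\dots,1)$ on $[\frac23,1]$.

For a smooth positive density $f$, put $\beta_i=\int f\xi_i$ and $p_i=f\xi_i/\beta_i$. If $f$ has enough of its mass in $[\frac23,1]$, all $\beta_i$ are close to one. The curve $(\xi_i/\beta_i)_i$ then stays in $\mathcal{U}$, so the environment is $\delta$-similar, and each turn of this curve contributes at least $\chi/2$ to $\int\omega$. Since $\boldsymbol{\theta}$ is scale invariant and sums to one, \eqref{eq:lambda} gives
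\begin{equation}
\label{eq:pump}
\frac{\lambda(1/3)^3}{f(1/3)}\ge e^{n\chi/2}\,\frac{\lambda(0)^3}{f(0)}.
\end{equation}
The vector $\mathbf{p}/f$ takes the same value at $0$ and $\frac13$, and $m_1\le(1+\delta)p_1$. So \eqref{eq:pump} implies \eqref{eq:nec} for agent $1$, and the environment precludes sharing. Thus (iii) fails.

Taking $f\propto e^{-b(1-x)^2}$ with $b$ large makes every $p_i$ log-concave. Taking instead $f$ constant on $[0,\frac13]$ gives $\mathbf{p}(0)=\mathbf{p}(\frac13)$ but $\lambda(0)\ne\lambda(\frac13)$, so (ii) fails too.
\end{IEEEproof}

The log-concave construction puts the loops in a region of small probability. In the second example below, pumping occurs throughout the interval.

\section{Numerical Examples}
\label{sec:numerical}

The following values come from the formulas above; no simulation is involved.

Consider two agents with $P_{12}=P_{21}=s$. Then $W_{11}=1/(1+s)$ and $W_{12}=s/(1+s)$, and Corollary~\ref{cor:sixth} gives \eqref{eq:two}. A designer of one common quantizer who minimized $\Delta_1+\Delta_2$ would use $(p_1+p_2)^{1/3}$, which is \eqref{eq:two} with $s=1$. The equilibrium therefore favors regions that only one agent frequents.

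Take $p_1\propto e^{bx}$ and $p_2\propto e^{-bx}$ with $b>0$. Then
\[
\lambda(x)\propto\left(\cosh(b(2x-1))+s\right)^{1/6},\qquad V_1=V_2=b.
\]
For $s\ge1/3$, every $b$ supports sharing, by Corollary~\ref{cor:all}. At $b=3$ and $s=1/3$, the ratio $\lambda(0)/\lambda(\frac12)$ is about $1.41$, against about $1.33$ for the designer. For small $b$ and $s$, Theorem~\ref{thm:sqrt} places the transition between supporting and precluding at $s=(1+o(1))b^2/9$.

Next consider three agents who each listen half of the time, on the networks
\[
\mathbf{P}^{\leftrightarrow}=\begin{bmatrix}1/2&1/4&1/4\\1/4&1/2&1/4\\1/4&1/4&1/2\end{bmatrix},\qquad
\mathbf{P}^{\rightarrow}=\begin{bmatrix}1/2&1/2&0\\0&1/2&1/2\\1/2&0&1/2\end{bmatrix}.
\]
For $\mathbf{P}^{\leftrightarrow}$ we have $W_{ii}=3/5$ and $W_{ij}=1/5$. By Corollary~\ref{cor:all}, every environment supports sharing.

For $\mathbf{P}^{\rightarrow}$, take the nearly uniform sources $p_i(x)=1+\delta\cos(2\pi(nx+i/3))$, with $n$ a positive integer. Solving $2m_i=p_i+m_{i+1}$, with indices modulo $3$, shows that $u_i=m_i-1$ is a sinusoid of amplitude $\delta/\sqrt7$, and that $u_{i+1}$ leads $u_i$ by the phase $2\pi/3$. On a directed cycle $\theta_i\propto1/w_{i,i+1}=2m_i/m_{i+1}-1$, so $\theta_i=\frac13+\frac23(u_i-u_{i+1})+O(\delta^2)$. By \eqref{eq:omega}, one period contributes
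\[
\oint\omega=-\frac23\sum_i\oint u_{i+1}\,du_i+O(\delta^3)=-\frac{\sqrt3\,\pi}{7}\delta^2+O(\delta^3).
\]
Therefore
\[
\frac{\lambda(1)}{\lambda(0)}=\exp\left[-n\left(\frac{\sqrt3\,\pi}{21}\delta^2+O(\delta^3)\right)\right],
\]
where the error term does not depend on $n$. All three sources are periodic, yet the words of a stationary profile thin out exponentially from left to right. For any fixed small $\delta$, Theorem~\ref{thm:exist}(b) shows that the environment precludes sharing once $n$ is large.

\section{Conclusion}

In the high-resolution limit, a shared vocabulary follows a weighted average of the logarithmic slopes of the agents' sources, with weights that vary from one signal value to another. On reciprocal networks these local compromises integrate to a sixth-root law, and similar sources support sharing. On all other networks they can accumulate, so that arbitrarily similar sources preclude it. The direction of communication thus matters in addition to its frequency.

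Several questions remain. Outside the regime of Theorem~\ref{thm:sqrt}, our sufficient and necessary conditions do not meet. We have not treated densities that vanish at the endpoints, as many beta densities do, or vector sources. When sharing is precluded, we do not know whether equilibria with partly shared vocabularies always exist, or whether best-response dynamics can keep creating words in one region and retiring them in another.

\end{document}
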